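\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage{algorithm,algorithmic}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\po}{\theta_{\mathrm{PO}}}

\title{The Minimax Value of Offline Samples in\\
Performative Prediction Under Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a performative location family, a decision $\theta$ translates an unknown base
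distribution on $\R^k$ by $\A\theta$, where $\A$ is also unknown. The algorithm of Yan and
Cao for the constrained problem starts from $n$ offline samples of the base distribution,
and its regret bound over $T$ rounds stops improving at $n=\sqrt T$. This paper determines
how much such samples are worth. We consider base densities that behave like the $a$th
power of the distance to the boundary of an unknown convex support, and we charge every
online deployment. For $0\le a<1$, we prove that the minimax regret is
\[
\sqrt T\,(n+T)^{-\frac{1-a}{k+1+2a}}+T^{\frac{a}{1+a}}
\]
up to logarithmic factors, for all $n$ and $T$. Thus samples whose law does not depend on
$\A$ can reduce the cost of learning $\A$ polynomially. For densities bounded above and
below on their support, the regret is $T^{(k-1)/(2k+2)}$ for every $n\le T$ and falls to
polylogarithmic at $n=T^{(k+1)/2}$. If $a\ge1$, or if the support is a fixed polytope,
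offline samples do not change the worst-case exponent. One algorithm attains all these
rates without knowing $a$ or the support, and it never violates a constraint. The lower
bounds hold for all adaptive algorithms, including those that ignore the constraints.
\end{abstract}

\section{Introduction}

Decisions often change the data on which they are later evaluated. A credit rule changes
what applicants report, and a large trade changes the returns of the traded assets.
Performative prediction \citep{perdomo} models this feedback by a map
$\theta\mapsto\D(\theta)$ from decisions to distributions. A standard instance is the
location family $Z=X+\A\theta$ \citep{miller}, in which the learner knows neither the
matrix $\A$ nor the law $\D_0$ of the base variable $X\in\R^k$.

Yan and Cao \citep{yancao} studied this model under inequality constraints. Their algorithm
treats the two unknowns separately. It approximates $\D_0$ by $n$ samples collected in
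advance, and it estimates $\A$ online by least squares. They state a regret bound of order
$\sqrt T+T/n$, so that $\sqrt T$ offline samples suffice and further ones bring nothing.
This agrees with intuition. The offline samples have the same law for every $\A$, and
learning an unknown slope while acting on it typically costs $\sqrt T$ \citep{keskin}.

However, one of their assumptions suggests a second use for these samples. Their loss is
both Lipschitz and strongly convex in $Z$, which is possible only if the data lie in a
bounded convex region. A distribution with bounded support has an edge, and the edge moves
with $\A\theta$. The displacement of a sharp edge can be measured much more accurately than
that of a mean, provided that one knows the shape of the edge. Offline samples reveal this
shape. We are therefore led to three questions: \emph{Can offline samples of the base
distribution lower the order of the regret? How many are needed before they help, and when
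do they stop helping? Can the gain be obtained using feasible decisions only?}

We answer them for base densities comparable to $\mathrm{dist}(\cdot,\partial K)^a$ on an
unknown convex body $K$. For $0\le a<1$, define
\begin{equation}\label{eq:rate}
\mathcal R(n,T):=\sqrt T\,(n+T)^{-\frac{1-a}{k+1+2a}}+T^{\frac a{1+a}} .
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We give an elimination framework that deploys only feasible decisions and accepts any
family of translation-equivariant statistics. Its confidence sets are valid for every base
distribution, and its regret is governed by the best statistic in the family.
\item We construct statistics from the convex hull of the offline samples. The resulting
algorithm has regret $O(\mathcal R(n,T)\ln^3T)$, which is polynomially smaller than
$\sqrt T$ for every $a<1$ and every $n\ge0$. It retains regret $\widetilde O(\sqrt T)$ for
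arbitrary bounded base distributions.
\item We prove that every adaptive algorithm has worst-case regret
$\widetilde\Omega(\mathcal R(n,T))$. Hence offline samples begin to help at $n=T$ and stop
helping at $n=T^{1+(k-1)/(2+2a)}$. For $a\ge1$, the minimax regret is
$\widetilde\Theta(\sqrt T)$ for every $n$.
\end{itemize}

\subsection{Related Work}

Performative optima of location families were studied by Miller et al.\ \citep{miller}.
Jagadeesan et al.\ \citep{jagadeesan} obtained $\widetilde O(\sqrt T)$ regret for these
families without convexity, and they used phased elimination for general Lipschitz maps.
Constraints were introduced in \citep{yancao} and, in decision-dependent form, in
\citep{wang}. See \citep{survey} for a recent survey. For the related problem of acting on
an unknown slope with regular noise, $\sqrt T$ is optimal \citep{keskin}, and the sharp
constant has recently been found in a scalar model \citep{gradina}. These lower bounds
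require finite Fisher information, which fails when $a<1$.

Bu et al.\ \citep{bu} determined the value of offline data in pricing with linear demand.
There, historical prices help by serving as additional design points for a regression. Our
mechanism is different: our algorithm is unchanged if the entire offline sample is
translated by an unknown vector.

For a known univariate density with an edge of order $a<1$, the location can be estimated
from $m$ samples at the rate $m^{-1/(1+a)}$ \citep{ih}. This is the origin of the second
term in \eqref{eq:rate}. Fast rates with unknown scalar noise are studied in
\citep{kao,cv,cs}, and fast system identification with a known noise support in
\citep{setmem}. In dimension $k$, a convex support can be estimated at the rate
$m^{-2/(k+1)}$ \citep{kt,brunel}, and its volume at the rate $m^{-(k+3)/(2k+2)}$
\citep{gayraud,baldin}. The latter equals our regret per round in the special case
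$a=n=0$. To our knowledge, the joint dependence on $n$ and $T$ in \eqref{eq:rate} is new,
as is a lower bound for an unknown edge under adaptive deployments.

We use several existing ideas. Exploration at the vertices of a largest simplex is the
barycentric spanner method \citep{ak}. Our confidence boxes are those of the HulC
\citep{hulc}. Controlling a random convex hull by metric entropy follows \citep{brunel}.
Perturbing a boundary by small bumps is standard in support estimation \citep{kt,gayraud},
and \citep{cv} used a random mixture of rough densities to imitate a smoother one.

\section{Problem Setup}

Let $\Theta\subset\R^d$ be compact and convex, and let $\mathbf g$ be a known vector of
continuous convex functions on $\Theta$. The feasible set
$\F:=\{\theta\in\Theta:\mathbf g(\theta)\preceq\mathbf 0\}$ is assumed nonempty. Deploying
$\theta$ produces an instance
\[
Z=X+\A\theta\in\R^k,\qquad X\sim\D_0 .
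\]
For a known loss $\ell$, the performative risk is
$\PR(\theta):=\E\,\ell(\theta;X+\A\theta)$, and $\po$ denotes its minimizer over $\F$.

The learner first receives $n\ge0$ independent samples from $\D_0$ at no cost. In each
round $t\in[T]$, where $T\ge3$, it deploys $\theta_t\in\Theta$ and observes one fresh
instance. Its performance is measured by
\[
\Reg(T):=\sum_{t=1}^T\big(\E\,\PR(\theta_t)-\PR(\po)\big),\qquad
\mathrm{Vio}_i(T):=\sum_{t=1}^T[g_i(\theta_t)]^+ .
\]
This accounting is stricter than that of \citep{yancao} in two ways. There, each round
includes a second, perturbed deployment that enters neither sum, and violations may cancel
across rounds. Here, every online deployment counts and nothing cancels.

\begin{example}[\textbf{Portfolio with Bounded Returns}]
Consider the regularized portfolio loss $-z^\top\theta+\lambda\|\theta\|^2$ of
\citep{yancao}, with $\lambda>\|\A\|$ and known budget, liquidity and risk constraints.
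Suppose that there are two assets, whose base returns have a density bounded above and
below on an unknown convex region. Our algorithm has regret $\widetilde O(T^{1/6})$ with no
return history. With $T^{3/2}$ returns recorded before the investor enters the market, its
regret is $O(\ln^3T)$.
\end{example}

Our aim is to find the smallest worst-case regret as a function of $n$ and $T$, and to
attain it with $\mathrm{Vio}_i(T)=0$. Throughout, $\B$ is the closed Euclidean unit ball
and $\e_1,\dots,\e_k$ is the standard basis of $\R^k$. We set
\[
J:=\lceil\log_2T\rceil,\qquad G:=2J,\qquad \Lambda:=(d+2)\ln(3T).
\]

\section{Edge-Adaptive Elimination Algorithm}

\subsection{Feasible Elimination Framework}\label{sec:frame}

A statistic $\tau:(\R^k)^m\to\R^k$ is \emph{equivariant} if adding a vector to all of its
arguments adds the same vector to its value. Apply such a statistic to two independent
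batches of equal size, drawn at decisions $v$ and $v'$. The difference of the two values is
distributed symmetrically about $\A(v-v')$, however biased $\tau$ may be. Repeating the
experiment a few times therefore brackets the true shift.

The framework runs in phases $j=0,1,\dots$ with batch size $m=2^j$. It maintains a compact
set $\F_j\subseteq\F$ of candidates, starting from $\F_0=\F$. Let $q$ be the dimension of
the affine hull of $\F_j$, and let $v_0,\dots,v_q\in\F_j$ span a simplex of largest
$q$-dimensional volume. By Cramer's rule, every $\theta\in\F_j$ satisfies
\begin{equation}\label{eq:span}
\theta=v_0+\sum_{i=1}^q\alpha_i(\theta)(v_i-v_0),\qquad|\alpha_i(\theta)|\le1 .
\end{equation}
The learner next fixes a family $\mathcal T_j$ of at most $J+2$ equivariant statistics,
which includes the sample mean. It may spend $2m$ deployments of $v_0$ on this choice. It
then collects $G$ fresh batches $\mathbf Z_{i,1},\dots,\mathbf Z_{i,G}$ of size $m$ at each
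$v_i$. For $i\in[q]$ and $\tau\in\mathcal T_j$, it forms the smallest axis-parallel box
containing
\begin{equation}\label{eq:box}
\tau(\mathbf Z_{i,l})-\tau(\mathbf Z_{0,l}),\qquad l\in[G].
\end{equation}
For each $i$, it keeps the box of smallest diameter. Let $\widehat D_i$ be the center of
that box, and let $r_j$ be the sum of the $q$ diameters. The risk is estimated by
\begin{equation}\label{eq:risk}
\widehat\PR_j(\theta):=\frac1m\sum_{z\in\mathbf Z_{0,1}}
\ell\Big(\theta;\,z+\sum_{i=1}^q\alpha_i(\theta)\widehat D_i\Big),
\end{equation}
and the candidates are updated by
\begin{equation}\label{eq:elim}
\F_{j+1}:=\Big\{\theta\in\F_j:\widehat\PR_j(\theta)\le\min_{\F_j}\widehat\PR_j+\eta_j\Big\},
\qquad
\eta_j:=2Lr_j+\frac{2L_1^2\Lambda/\gamma+3L_1R}{m}.
\end{equation}
Here $L,\gamma,R$ are the constants in Assumptions \ref{as:loss} and \ref{as:bound} below,
and $L_1:=L(1+R)$. All ties are broken by a fixed measurable rule.

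\subsection{Algorithm Design for an Unknown Edge}\label{sec:design}

It remains to choose $\mathcal T_j$ so that $r_j$ is small.

\textbf{Offline Shape Estimation:} If $n\ge2m$, let $N=\lfloor n/2\rfloor$ and let
$Y_1,\dots,Y_{2N}$ be offline samples. Otherwise, let $N=m$ and obtain $Y_1,\dots,Y_{2N}$
by deploying $v_0$. We call these points the \emph{reference sample}. In both cases
$N\ge m$ and $N\ge(n+m)/4$. With $\widehat K:=\mathrm{conv}\{Y_1,\dots,Y_N\}$, define the
convex \emph{templates}
\[
S_s:=\{z:z+s\B\subseteq\widehat K\},\qquad s\in\{1,2^{-1},\dots,2^{-J}\}.
\]

\textbf{Online Shift Estimation:} For a nonempty template $S$, let
$\Phi(z):=\mathrm{dist}(z,S)$. Let $\nu(z)$ be the gradient of $\Phi$ for $z\notin S$,
which is a unit vector, and put $\nu(z):=0$ on $S$. Set
$\bar\nu:=\frac1N\sum_{i=N+1}^{2N}\nu(Y_i)$. We locate a batch by moving the template
until it fits:
\begin{equation}\label{eq:stat}
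\tau_S(z_1,\dots,z_m):=\arg\min_{x\in\R^k}F(x),\qquad
F(x):=\frac1m\sum_{i=1}^m\Phi(z_i-x)+\langle\bar\nu,x\rangle .
\end{equation}
The linear term compensates for the mass that lies unevenly outside the template. If
$\|\bar\nu\|<1$, then $F$ is convex and coercive, and we take its lexicographically
smallest minimizer. If $\|\bar\nu\|=1$ or $S$ is empty, we let $\tau_S$ be the sample mean.
In either case $\tau_S$ is equivariant.

\begin{algorithm}[t]
\caption{Edge-Adaptive Elimination}\label{alg}
\begin{algorithmic}[1]
\STATE Receive $n$ offline samples and set $\F_0=\F$.
\FOR{$j=0,1,\dots$, stopping after $T$ deployments}
\STATE Set $m=2^j$ and choose a largest simplex $v_0,\dots,v_q$ in $\F_j$.
\STATE Obtain the reference sample and form the templates $S_s$.
\STATE Let $\mathcal T_j$ consist of the sample mean and the statistics $\tau_{S_s}$ in
\eqref{eq:stat}.
\STATE Deploy each $v_i$ for $G$ batches of $m$ rounds.
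\STATE Compute $\widehat D_1,\dots,\widehat D_q$ and $r_j$ from \eqref{eq:box}.
\STATE Compute $\F_{j+1}$ by \eqref{eq:risk} and \eqref{eq:elim}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:transl}
Translating the reference sample by a vector subtracts that vector from every statistic
defined by \eqref{eq:stat}, and leaves the differences \eqref{eq:box} unchanged. The
offline samples may thus come from any single past decision, even an unknown one. In the
analysis, we may always assume that the reference sample is drawn from $\D_0$.
\end{remark}

\section{Regret Analysis}

We first bound the regret of the framework in terms of the radii $r_j$. We then bound these
radii for Algorithm \ref{alg} and combine the two results. We use three assumptions.

\begin{assump}[\textbf{Loss and Risk}]\label{as:loss}
On $\Theta\times\R^k$, we have
$|\ell(\theta;z)-\ell(\theta';z')|\le L(\|\theta-\theta'\|+\|z-z'\|)$. The risk $\PR$ is
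$\gamma$-strongly convex on $\F$.
\end{assump}

\begin{assump}[\textbf{Boundedness}]\label{as:bound}
For some $R\ge1$, we have $\|\theta\|\le R$ on $\Theta$, $\|\A\|\le R$ in operator norm,
and $\|X\|\le R$ almost surely.
\end{assump}

\begin{assump}[\textbf{Edge of Order $a$}]\label{as:edge}
The law $\D_0$ has a density $f$ that vanishes outside a convex body $K$. For some $a\ge0$
and $b\ge1$, the depth $\delta(z):=\mathrm{dist}(z,\R^k\setminus K)$ satisfies
\[
b^{-1}\delta(z)^a\le f(z)\le b\,\delta(z)^a\qquad\text{for all }z\in\mathrm{int}\,K .
\]
\end{assump}

Strong convexity of the risk follows from the conditions of \citep{yancao}; see Lemma 2
there. A loss that is Lipschitz only on bounded sets can be composed with the projection of
$z$ onto $(R+R^2)\B$, which does not change the risk. Assumption \ref{as:edge} asks for no
symmetry and no smoothness of $f$ or $K$. The algorithm does not know $a$, $b$ or $K$.
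Below, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $d,k,L,\gamma,R,a,b$.
In statements about polytopes, they may also depend on $K$. To define $r_j$ for all $j$ with
$2^j\le T$, we imagine that the algorithm continues past round $T$.

\begin{lemma}[\textbf{Regret of the Framework}]\label{lem:frame}
Under Assumptions \ref{as:loss} and \ref{as:bound}, the framework of Section
\ref{sec:frame} deploys only points of $\F$, and
\[
\Reg(T)\lesssim\Lambda^3+\Lambda\sum_{j:\,2^j\le T}2^j\,\E r_j .
\]
\end{lemma}

The proof is in Appendix \ref{app:frame}. The next lemma shows that a template is useful
when it misses little mass and the density on it is not too small.

\begin{lemma}[\textbf{Error of a Template Statistic}]\label{lem:stat}
Let Assumptions \ref{as:bound} and \ref{as:edge} hold. Fix a compact convex $S\subseteq K$
such that $f\ge\kappa>0$ on $S$ and $\D_0(S^c)\le p\le1/2$. Let $\bar\nu$ be computed from
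$N\ge m$ independent samples of $\D_0$, and let $\mathbf X$ be a batch of $m$ more. For a
sufficiently large constant $C_0$, put
\[
\rho:=\frac{C_0}\kappa\Big(\sqrt{\frac{p\Lambda}m}+\frac\Lambda m\Big).
\]
If $\rho\le R$, then $\|\tau_S(\mathbf X)\|\le\rho$ with probability $1-O(e^{-\Lambda})$.
\end{lemma}

\begin{lemma}[\textbf{Quality of the Templates}]\label{lem:temp}
Let Assumptions \ref{as:bound} and \ref{as:edge} hold, and let $\widehat K$ be the convex
hull of $N\ge m$ independent samples of $\D_0$, where $m\le T$. Fix $s$ with
$m^{-1/(1+a)}\le s\le1$. Then $f\ge s^a/b$ on $S_s$, and each of the following holds with
probability at least $1-e^{-\Lambda}$:
\begin{enumerate}
\item if $s\ge N^{-2/(k+1+2a)}$, then $\D_0(S_s^c)\lesssim\Lambda s^{1+a}$;
\item if $K$ is a polytope, then $\D_0(S_s^c)\lesssim\Lambda^{k+1}s^{1+a}$.
\end{enumerate}
\end{lemma}

These lemmas are proved in Appendices \ref{app:stat} and \ref{app:temp}. Appendix
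\ref{app:radius} combines them into the following bound.

\begin{lemma}[\textbf{Shift Approximation Error}]\label{lem:radius}
Let $m=2^j\le T$. Under Assumption \ref{as:bound}, Algorithm \ref{alg} satisfies
$\E r_j\lesssim\sqrt{\Lambda/m}$. If Assumption \ref{as:edge} also holds with $a<1$, then
$\E r_j\lesssim\Lambda\,\mathcal R(n,m)/m$. If in addition $K$ is a polytope, then
$\E r_j\lesssim\Lambda^{1+k/2}m^{-1/(1+a)}$.
\end{lemma}

Since $(1-a)/(k+1+2a)\le1/2$, the function $\mathcal R(n,m)$ is nondecreasing in $m$. The
sum in Lemma \ref{lem:frame} has at most $J+1$ terms. Substituting Lemma \ref{lem:radius}
into it proves our first main result.

\begin{framed}
\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:loss} and \ref{as:bound} hold. For all $n\ge0$ and $T\ge3$,
Algorithm \ref{alg} has $\mathrm{Vio}_i(T)=0$ for every $i$, and
$\Reg(T)\lesssim\sqrt T\ln^{3/2}T$. If Assumption \ref{as:edge} holds with $a<1$, then
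\[
\Reg(T)\lesssim\Big(\sqrt T\,(n+T)^{-\frac{1-a}{k+1+2a}}+T^{\frac a{1+a}}\Big)\ln^3T .
\]
If in addition $K$ is a polytope, then $\Reg(T)\lesssim T^{a/(1+a)}\ln^{3+k/2}T$.
\end{theorem}
\end{framed}

\section{Minimax Lower Bound}\label{sec:lower}

For $a<1$, every admissible density has infinite Fisher information for location. To limit
what a learner can extract from the edge, we make the edge random on cells so small that
each contains only a few samples close to the boundary. We also write the density as a
mixture of narrow truncated Gaussians. Once the mixture labels are revealed, the experiment
is close to a Gaussian random-effects regression, whose information can be bounded under
any adaptive design.

Write $z=(y,w)$ with $y\in[0,1]^{k-1}$ and $w\in\R$. Let $\delta_0(y)\le1/2$ be the
distance from $y$ to the boundary of the cube. For $k=1$, omit $y$ and set $\delta_0=1/2$.
A \emph{label} is a triple $(y,s,\epsilon)$. The pair $(y,s)$ has density
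$c_\pi\min\{\delta_0(y),s\}^a$ on $[0,1]^{k-1}\times(0,1]$, where $c_\pi$ normalizes, and
$\epsilon$ is an independent uniform sign. A base sample is $X=(y,w)$ with
\begin{equation}\label{eq:hard}
w=h(y)+\epsilon H(y)\Big[1-s\Big(1+\frac\zeta{2U}\Big)\Big],\qquad U:=\sqrt{2\ln(100N)},
\end{equation}
where $\zeta$ is an independent standard normal variable conditioned on $|\zeta|\le U$. We
use two choices of the integer $N$ and the functions $H$ and $h$.

\textbf{Flat Family:} Take $N=T$, $H\equiv1$ and $h\equiv0$. This is a single distribution.

\textbf{Curved Family} ($k\ge2$, $a<1$)\textbf{:} Take $N=n+T$ and
$M=\lfloor N^{1/(k+1+2a)}\rfloor$. Divide the cube into $M^{k-1}$ cells of side $1/M$, and
let $j(y)$ be the cell of $y$. Let $\varphi$ be the $1$-periodic function equal to $t(1-t)$
on $[0,1]$. Define
\[
H(y):=2k-1-\sum_{i=1}^{k-1}\Big(2y_i^2+\frac{\varphi(My_i)}{M^2}\Big),\qquad
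h(y):=\sigma\,\xi_{j(y)}\psi(y),\qquad
\psi(y):=\prod_{i=1}^{k-1}\varphi(My_i),
\]
with $\sigma:=1/(kM^2U)$. The family is indexed by the coefficients $\xi_j\in[-U,U]$. Under
our prior, they are independent with the same law as $\zeta$, and they are drawn once for
all samples.

\begin{lemma}[\textbf{Admissibility}]\label{lem:adm}
Every member of either family satisfies Assumption \ref{as:edge} with
$K=\{(y,w):y\in[0,1]^{k-1},\,|w-h(y)|\le H(y)\}\subseteq3k\B$ and with $b$ depending only
on $k$ and $a$.
\end{lemma}

\begin{lemma}[\textbf{Information Under Adaptive Deployments}]\label{lem:info}
Fix a unit vector $u\in\R^d$ and an algorithm for which
$\sum_{t=1}^T\langle u,\theta_t\rangle^2\le B$ for every sequence of observations. For
$\beta\ge0$, let $\mathbb P_\beta$ be the law of its random seed and of all offline and
online observations, when $\A=\beta\e_ku^\top$ and $\D_0$ is drawn from the prior. Then
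\[
\mathrm{TV}(\mathbb P_0,\mathbb P_\beta)\le\frac3{25}+\frac\beta2\sqrt{IB},\qquad
I:=\begin{cases}
C\,N^{\frac{2(1-a)}{k+1+2a}}\ln^{k+1}N&\text{for the curved family},\\[2pt]
C\,T^{\frac{[1-a]^+}{1+a}}\ln^2T&\text{for the flat family},
\end{cases}
\]
where $C\ge1$ depends only on $k$ and $a$.
\end{lemma}

The proofs are in Appendices \ref{app:adm} and \ref{app:info}. Appendix \ref{app:lower}
converts Lemma \ref{lem:info} into a regret of order $\sqrt{T/I}$, which gives our second
main result.

\begin{framed}
\begin{theorem}\label{thm:lower}
Let $d\ge2$, $k\ge1$ and $a\ge0$, and let $\F$ have nonempty interior. There are a loss
$\ell$ and positive constants $L,\gamma,R,b,c$, independent of $n$ and $T$, with the
following property. For all $n\ge0$ and $T\ge3$, and for every algorithm, feasible or not:
\begin{enumerate}
\item some instance satisfying Assumptions \ref{as:loss}--\ref{as:edge} with
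$K=[0,1]^{k-1}\times[-1,1]$ has
\[
\Reg(T)\ge c\,T^{\min\{a/(1+a),\,1/2\}}/\ln T;
\]
\item if $a<1$, some instance satisfying Assumptions \ref{as:loss}--\ref{as:edge} has
\[
\Reg(T)\ge c\,\mathcal R(n,T)/\ln^{(k+1)/2}T .
\]
\end{enumerate}
\end{theorem}
\end{framed}

\begin{remark}
Let $n^\star:=T^{1+(k-1)/(2+2a)}$. Theorems \ref{thm:upper} and \ref{thm:lower} give the
following minimax regrets, up to powers of $\ln T$.
\begin{center}
\upshape
\begin{tabular}{lccc}
\toprule
Base distribution & $n\le T$ & $T\le n\le n^\star$ & $n\ge n^\star$\\
\midrule
Convex support, $a=0$ & $T^{\frac{k-1}{2k+2}}$ & $\sqrt T\,n^{-\frac1{k+1}}$ & $1$\\
Convex support, $0\le a<1$ & $T^{\frac12-\frac{1-a}{k+1+2a}}$
 & $\sqrt T\,n^{-\frac{1-a}{k+1+2a}}$ & $T^{\frac a{1+a}}$\\
Box support, $0\le a<1$ & $T^{\frac a{1+a}}$ & $T^{\frac a{1+a}}$ & $T^{\frac a{1+a}}$\\
Convex support, $a\ge1$ & $\sqrt T$ & $\sqrt T$ & $\sqrt T$\\
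\bottomrule
\end{tabular}
\end{center}
Over convex supports, offline samples can change the exponent exactly when $a<1$ and
$k\ge2$. The choice $n=\sqrt T$ always gives the same exponent as $n=0$.
\end{remark}

\begin{remark}
The loss in Theorem \ref{thm:lower} is smooth, and on bounded sets it is Lipschitz and
strongly convex in each argument. The lower bound therefore does not rely on the extra
generality of Assumption \ref{as:loss}.
\end{remark}

\section{Conclusions}

We have determined, up to logarithmic factors, how the minimax regret of constrained
performative prediction in location families depends on the number of offline samples, for
base distributions with a convex support and an edge of any order $a\ge0$. A long record of
the base population reveals the shape of its edge, and this makes each online sample more
informative about the performative effect. The full gain is available without violating any
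constraint. Our results are statistical and treat the dimensions as fixed. We have not
determined the exact logarithmic factors or analyzed the running time.

{\small
\begin{thebibliography}{99}
\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing.
\emph{J. Comput. System Sci.}, 2008.
\bibitem{baldin} N.~Baldin and M.~Rei\ss. Unbiased estimation of the volume of a convex
body. \emph{Stochastic Process. Appl.}, 2016.
\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and
the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions.
\emph{Siberian Math. J.}, 1976.
\bibitem{brunel} V.-E. Brunel. Adaptive estimation of convex and polytopal support.
arXiv:1309.6602, 2013.
\bibitem{bu} J.~Bu, D.~Simchi-Levi, and Y.~Xu. Online pricing with offline data: Phase
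transition and inverse square law. \emph{Management Science}, 2022.
\bibitem{cs} S.~Compton and T.~Schramm. Algorithms for adaptive and heteroskedastic linear
regression at the computational threshold. arXiv:2608.18402, 2026.
\bibitem{cv} S.~Compton and G.~Valiant. Attainability of two-point testing rates for
finite-sample location estimation. arXiv:2502.05730, 2025.
\bibitem{gayraud} G.~Gayraud. Estimation of functionals of density support.
\emph{Math. Methods Statist.}, 1997.
\bibitem{gradina} I.~Gradina. Information--exploration duality under identification: Sharp
regret constants, probe-variance caps, and the alignment price of confounding.
arXiv:2612.11287, 2026.
\bibitem{ih} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation:
Asymptotic Theory}. Springer, 1981.
\bibitem{jagadeesan} M.~Jagadeesan, T.~Zrnic, and C.~Mendler-D\"unner. Regret minimization
with performative feedback. \emph{ICML}, 2022.
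\bibitem{kao} Y.-C. Kao, M.~Xu, and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: Adaptive
rates for symmetric mean estimation. \emph{COLT}, 2024.
\bibitem{survey} T.~Kehrenberg, J.~Sanguino, J.~A. Lozano, and N.~Quadrianto. Dissecting
performative prediction: A comprehensive survey. arXiv:2602.10176, 2026.
\bibitem{keskin} N.~B. Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model:
Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 2014.
\bibitem{kt} A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax Theory of Image
Reconstruction}. Springer, 1993.
\bibitem{hulc} A.~K. Kuchibhotla, S.~Balakrishnan, and L.~Wasserman. The HulC: Confidence
regions from convex hulls. \emph{J. R. Stat. Soc. B}, 2024.
\bibitem{setmem} Y.~Li, J.~Yu, L.~Conger, T.~Kargin, and A.~Wierman. Learning the
uncertainty sets of linear control systems via set membership: A non-asymptotic analysis.
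\emph{ICML}, 2024.
\bibitem{miller} J.~Miller, J.~C. Perdomo, and T.~Zrnic. Outside the echo chamber:
Optimizing the performative risk. \emph{ICML}, 2021.
\bibitem{perdomo} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative
prediction. \emph{ICML}, 2020.
\bibitem{wang} Z.~Wang, C.~Liu, T.~Parisini, M.~M. Zavlanos, and K.~H. Johansson.
Constrained optimization with decision-dependent distributions. arXiv:2310.02384, 2023.
\bibitem{yancao} W.~Yan and X.~Cao. Zero-regret performative prediction under inequality
constraints. \emph{NeurIPS}, 2023. arXiv:2309.12618.
\end{thebibliography}
}

\appendix

\section{Proof of Lemma \ref{lem:frame}}\label{app:frame}

Every deployment lies in some $\F_j\subseteq\F$, so feasibility is immediate. Write
$\Delta(\theta):=\PR(\theta)-\PR(\po)$. Strong convexity gives
$\Delta(\theta)\ge\frac\gamma2\|\theta-\po\|^2$ on $\F$. Phase $j$ has at least $2^{j+1}$
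rounds, so only phases with $m=2^j\le T$ can begin. There are at most $J+1$ of them.

\textbf{Coverage.} Condition on everything that precedes the batches of phase $j$, and
write $\mathbf Z_{i,l}=\mathbf X_{i,l}+\A v_i$. By equivariance, the vector in
\eqref{eq:box} equals
\[
\A(v_i-v_0)+\tau(\mathbf X_{i,l})-\tau(\mathbf X_{0,l}).
\]
The errors are symmetric and independent over $l$. In a given coordinate, they are all
positive or all negative with probability at most $2^{1-G}\le2/T^2$. Take a union bound over
phases, vertices, statistics and coordinates. With probability $1-O(1/T)$, every box
contains its target $\A(v_i-v_0)$. On this event, \eqref{eq:span} yields
\begin{equation}\label{eq:a1}
|\widehat\PR_j(\theta)-\overline\PR_j(\theta)|\le Lr_j\quad\text{on }\F_j,\qquad
\overline\PR_j(\theta):=\frac1m\sum_{X\in\mathbf X_{0,1}}\ell(\theta;X+\A\theta).
\end{equation}

\textbf{Sampling error.} Let
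$\overline\Delta_j(\theta):=\overline\PR_j(\theta)-\overline\PR_j(\po)$. The map
$\theta\mapsto\ell(\theta;X+\A\theta)$ is $L_1$-Lipschitz. For a fixed $\theta\in\F$,
Hoeffding's inequality shows that, with probability at least $1-2e^{-\Lambda}$,
\[
|\overline\Delta_j(\theta)-\Delta(\theta)|\le L_1\|\theta-\po\|\sqrt{\frac{2\Lambda}m}
\le\frac\gamma4\|\theta-\po\|^2+\frac{2L_1^2\Lambda}{\gamma m}
\le\frac{\Delta(\theta)}2+\frac{2L_1^2\Lambda}{\gamma m}.
\]
Apply this in every phase to an $(R/T)$-net of $\F$ with at most $(3T)^d$ points. The total
failure probability is $O(1/T)$. Passing from the net to all of $\F$ adds at most
$\frac52L_1R/T\le3L_1R/m$.

\textbf{Elimination.} Work on both events, and suppose that $\po\in\F_j$. Together with
\eqref{eq:a1}, the last bound gives
\[
\big|\widehat\PR_j(\theta)-\widehat\PR_j(\po)-\Delta(\theta)\big|
\le\tfrac12\Delta(\theta)+\eta_j\qquad\text{for all }\theta\in\F_j .
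\]
Hence $\widehat\PR_j(\po)\le\min_{\F_j}\widehat\PR_j+\eta_j$, and by induction $\po$ is
never removed. Every $\theta\in\F_{j+1}$ has
$\widehat\PR_j(\theta)-\widehat\PR_j(\po)\le\eta_j$, and therefore
$\Delta(\theta)\le4\eta_j$.

Phase $j+1$ has at most $(2+(d+1)G)2^{j+1}$ rounds. Its regret is thus
$O(\Lambda2^j\eta_j)=O(\Lambda^2+\Lambda2^jr_j)$. Since $\Delta\le2RL_1$, phase $0$
contributes $O(\Lambda)$, and the failure events contribute $O(1)$ in expectation. Summing
over the phases proves the lemma. \qed

\section{Proof of Lemma \ref{lem:stat}}\label{app:stat}

We use the following consequence of the coarea formula and the monotonicity of surface area
under inclusion of convex bodies.

\begin{fact}\label{fact:shell}
For a convex body $S\subseteq R\B$ and $t>0$, the points within distance $t$ of
$\partial S$ have volume at most $C_k(R+t)^{k-1}t$, where $C_k$ depends only on $k$.
\end{fact}

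Write $\mathbf X=(X_1,\dots,X_m)$ and $\widehat\nu:=\frac1m\sum_i\nu(X_i)$. For
$X_i\notin S$, convexity gives $\Phi(X_i-x)-\Phi(X_i)\ge-\langle\nu(X_i),x\rangle$. For
$X_i\in S$, both $\Phi(X_i)$ and $\nu(X_i)$ vanish. Therefore
\begin{equation}\label{eq:b1}
F(x)-F(0)\ge\frac1m\sum_{i:\,X_i\in S}\Phi(X_i-x)-\|\bar\nu-\widehat\nu\|\,\|x\| .
\end{equation}
Each coordinate of $\nu(X)$ is bounded by one in absolute value and has variance at most
$p$. By Bernstein's inequality and $N\ge m$, with probability $1-O(e^{-\Lambda})$,
\begin{equation}\label{eq:b2}
\|\bar\nu-\widehat\nu\|\le C_1\Big(\sqrt{\frac{p\Lambda}m}+\frac\Lambda m\Big)
=\frac{C_1}{C_0}\kappa\rho ,
\end{equation}
where $C_1$ depends only on $k$.

We next bound the sum in \eqref{eq:b1} from below when $\|x\|=\rho$. Since $f\le bR^a$ and
$\D_0(S)\ge1/2$, we have $\vol(S)\ge1/(2bR^a)$. Consider a chord of $S$ parallel to $x$, of
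length $l\le2R$. The points $z$ on it with $z-x\notin S$ occupy a length
$\min\{l,\rho\}\ge l\rho/(2R)$. By Fubini's theorem,
\[
\vol\{z\in S:z-x\notin S\}\ge2c_1\rho,\qquad c_1:=\frac1{8bR^{1+a}} .
\]
By Fact \ref{fact:shell}, there is a constant $c_2\in(0,1/2)$ such that
$\{z:0<\Phi(z-x)<2c_2\rho\}$ has volume at most $c_1\rho$. Consequently,
\[
E_x:=\{z\in S:\Phi(z-x)\ge2c_2\rho\}\quad\text{satisfies}\quad
\D_0(E_x)\ge c_1\kappa\rho\ge c_1C_0\Lambda/m .
\]
Take $C_0\ge8/c_1$. By the Chernoff bound, $E_x$ contains at least $mc_1\kappa\rho/2$ points
of the batch with probability at least $1-e^{-\Lambda}$. Apply this to a $c_2\rho$-net of
the sphere of radius $\rho$, with at most $(3/c_2)^k$ points. Since $\Phi$ is
$1$-Lipschitz, \eqref{eq:b1} and \eqref{eq:b2} give, on the entire sphere,
\[
F(x)-F(0)\ge\Big(\frac{c_1c_2}2-\frac{C_1}{C_0}\Big)\kappa\rho^2 .
\]
This is positive for large $C_0$. It rules out $\|\bar\nu\|=1$, because in that case
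$F(-\rho\bar\nu)\le F(0)$. Hence $\tau_S(\mathbf X)$ minimizes $F$, and by convexity it lies
inside the sphere. \qed

\section{Proof of Lemma \ref{lem:temp}}\label{app:temp}

We use two published results.

\begin{fact}[Bronshtein \citep{bronshtein}]\label{fact:entropy}
For $0<s\le1$, the nonempty compact convex subsets of $R\B$ have an $s$-net $\mathcal N$ in
Hausdorff distance, consisting of such sets, with
$\ln|\mathcal N|\lesssim s^{-(k-1)/2}\ln(e/s)$. The logarithm is needed only in the
elementary case $k=1$.
\end{fact}

\begin{fact}[Net theorem for halfspaces \citep{blumer}]\label{fact:net}
With probability at least $1-e^{-\Lambda}$, a sample of size $m$ from any distribution on
$\R^k$ meets every closed halfspace of mass at least $C_k(\ln(em)+\Lambda)/m$.
\end{fact}

Since $\widehat K\subseteq K$, every point of $S_s$ has depth at least $s$. This gives
$f\ge s^a/b$ on $S_s$. For the other claims, we first show that every convex set
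$Q\subseteq\widehat K+2s\B$ satisfies
\begin{equation}\label{eq:c1}
\D_0(S_s^c)\lesssim s^{1+a}+\D_0(Q^c).
\end{equation}
Put $t:=3\sqrt k\,s$. If all $2k$ points $z\pm t\e_i$ lie in $Q$, then
$z+3s\B\subseteq Q\subseteq\widehat K+2s\B$. Comparing support functions gives
$z+s\B\subseteq\widehat K$, that is, $z\in S_s$. Thus, for $z\notin S_s$, one of these
points lies outside $Q$. The points with $\delta(z)<2t$ have mass $O(s^{1+a})$ by Fact
\ref{fact:shell}. If $\delta(z)\ge2t$, then $\delta(z\pm t\e_i)\ge\delta(z)/2$, so
$f(z)\le2^ab^2f(z\pm t\e_i)$. A translation of variables bounds the remaining mass of
$S_s^c$ by $2k\,2^ab^2\D_0(Q^c)$, which proves \eqref{eq:c1}.

\textbf{General convex support.} Consider the sets $Q=Q'+s\B$ with $Q'\in\mathcal N$. One
of them satisfies $\widehat K\subseteq Q\subseteq\widehat K+2s\B$. A fixed $Q$ contains all
$N$ samples with probability at most $\exp(-N\D_0(Q^c))$. By a union bound, with
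probability at least $1-e^{-\Lambda}$, every such $Q$ that contains the samples has
\[
\D_0(Q^c)\le\frac{\ln|\mathcal N|+\Lambda}N\lesssim\frac{\Lambda s^{-(k-1)/2}}N
\le\Lambda s^{1+a}.
\]
Here we used $s\ge1/T$ and $1/N\le s^{(k+1+2a)/2}$. The first claim follows from
\eqref{eq:c1}.

\textbf{Polytope support.} Work on the event of Fact \ref{fact:net} for the first $m$
samples, and fix a triangulation of $K$. Let $z\in\mathrm{int}\,K\setminus\widehat K$ have
barycentric coordinates $\lambda_0,\dots,\lambda_k$ in its simplex, numbered so that
$\lambda_0$ is largest. The parallelepiped
\[
P_z:=\{z':|\lambda_i(z')-\lambda_i|\le\lambda_i/k\text{ for all }i\in[k]\}
\]
lies in that simplex and is symmetric about $z$. The depth is concave on $K$. Hence, on
$(z+P_z)/2$, the depth is at least $\delta(z)/2$ and the density is at least
$2^{-a}b^{-2}f(z)$. Some closed halfspace with $z$ on its boundary misses $\widehat K$, and
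it contains half the volume of $(z+P_z)/2$. Fact \ref{fact:net} now implies
\[
f(z)\prod_{i=1}^k\lambda_i\lesssim\Lambda/m .
\]
The points with some $\lambda_i<1/T$ have mass $O(1/T)$. Integrating the last bound over
the other points, for each simplex and each choice of the largest coordinate, gives
\[
\D_0(\widehat K^c)\lesssim\frac1T+\frac{\Lambda\ln^kT}m\lesssim\Lambda^{k+1}s^{1+a}.
\]
The second claim follows from \eqref{eq:c1} with $Q=\widehat K$. \qed

\section{Proof of Lemma \ref{lem:radius}}\label{app:radius}

The sample mean belongs to $\mathcal T_j$, so $r_j\le4d\sqrt kR$ always. By Hoeffding's
inequality, the means of all base batches $\mathbf X_{i,l}$ are within
$O(\sqrt{\Lambda/m})$ of $\E X$ with probability $1-O(Ge^{-\Lambda})=1-O(1/T)$. This proves
$\E r_j\lesssim\sqrt{\Lambda/m}$.

Now let Assumption \ref{as:edge} hold with $a<1$. By Remark \ref{rem:transl}, we may take
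the reference sample from $\D_0$. Define
\[
(\varepsilon,\Lambda'):=\begin{cases}
\big(\max\{N^{-2/(k+1+2a)},\,m^{-1/(1+a)}\},\ \Lambda\big)&\text{for the general bound},\\
\big(m^{-1/(1+a)},\ \Lambda^{k+1}\big)&\text{for the polytope bound}.
\end{cases}
\]
Since $1/T\le\varepsilon\le1$, one of the template scales satisfies
$\varepsilon\le s\le2\varepsilon$. Because $N\ge(n+m)/4$, both remaining claims follow from
\[
\E r_j\lesssim\bar r:=\sqrt{\Lambda\Lambda's^{1-a}/m}.
\]
By Lemma \ref{lem:temp}, we have $f\ge\kappa:=s^a/b$ on $S_s$, and
$\D_0(S_s^c)\le p:=C\Lambda's^{1+a}$ with probability at least $1-e^{-\Lambda}$, for a
constant $C$. If $p>1/2$, then $\Lambda's^{1-a}\gtrsim1$, so
$\bar r\gtrsim\sqrt{\Lambda/m}$ and the bound for the sample mean suffices.

Suppose that $p\le1/2$. Since $1/m\le s^{1+a}$, the number $\rho$ in Lemma \ref{lem:stat}
satisfies $\rho\lesssim\bar r$. If $\rho>R$, the deterministic bound on $r_j$ suffices.
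Otherwise, condition on $Y_1,\dots,Y_N$ and apply Lemma \ref{lem:stat} to each base batch.
With probability $1-O(1/T)$, all boxes formed with $\tau_{S_s}$ have diameter at most
$4\sqrt k\rho$. Hence $\E r_j\lesssim\rho+1/T\lesssim\bar r$, where we used
$\bar r\ge1/m$. \qed

\section{Proof of Lemma \ref{lem:adm}}\label{app:adm}

\textbf{Convexity.} The flat support is a box, so consider the curved family. The function
$2t^2+M^{-2}\varphi(Mt)$ has second derivative $2$ between grid points, and its slope
increases by $2/M$ at each interior grid point. It is convex and nonnegative, with values
$0$ and $2$ at the endpoints of $[0,1]$. Thus $1\le H\le2k-1$. Inside each cell
$\nabla^2H=-2\mathbf I$, and $\partial_iH$ drops by $2/M$ across each wall normal to the
$i$th axis.

Inside a cell, the absolute row sums of $\nabla^2\psi$ are at most $kM^2$, and
$|\partial_i\psi|\le M$. Since $|\sigma\xi_j|\le1/(kM^2)$, we obtain $\|\nabla^2h\|\le1$ and
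$|\partial_ih|\le1/M$. Moreover, $h$ vanishes on the walls. Therefore $H\pm h$ is continuous
and concave in each cell. Across a wall, its tangential derivatives are continuous and its
normal derivative cannot increase. It is thus concave along every segment that crosses the
walls transversally and one at a time, and by continuity along all segments. It follows that
$K$ is convex. Since $|h|\le1$, we also have $K\subseteq3k\B$.

The functions $H\pm h$ have Lipschitz constants bounded in terms of $k$. Writing
$v:=(w-h(y))/H(y)$, we conclude that, in both families,
\begin{equation}\label{eq:e1}
\delta(y,w)\asymp\min\{\delta_0(y),1-|v|\}\qquad\text{on }K .
\end{equation}
In this proof, all implied constants depend only on $k$ and $a$.

\textbf{Density.} The variable $\chi:=1+\zeta/(2U)$ lies in $[1/2,3/2]$, and $\chi\ge1$
with probability $1/2$. With $\lambda:=s\chi$, the pair $(y,\lambda)$ has density
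\[
p(y,\lambda)=c_\pi\,\E\Big[\chi^{-1}\min\{\delta_0(y),\lambda/\chi\}^a\,
\mathbf 1\{\lambda\le\chi\}\Big].
\]
For $0<\lambda\le1$, this is comparable to $\min\{\delta_0(y),\lambda\}^a$. It is
$O(\delta_0(y)^a)$ for $1<\lambda\le3/2$, and it vanishes beyond $3/2$. Since
$v=\epsilon(1-\lambda)$, the density of $X$ vanishes outside $K$, and inside it equals
\[
f(y,w)=\frac{p(y,1-|v|)+p(y,1+|v|)}{2H(y)} .
\]
The second term is nonzero only if $|v|\le1/2$, in which case
$\min\{\delta_0(y),1-|v|\}=\delta_0(y)$. Hence
$f\asymp\min\{\delta_0(y),1-|v|\}^a$, and \eqref{eq:e1} completes the proof. \qed

\section{Proof of Lemma \ref{lem:info}}\label{app:info}

In this proof, all implied constants depend only on $k$ and $a$. In the flat family, the
offline samples have a fixed law, so we include them in the seed of the algorithm. In both
families, there then remain $N$ samples, which we number in order of arrival. Let $x_t=0$
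for an offline sample, and let $x_t=\langle u,\theta\rangle$ for a sample drawn at the
decision $\theta$. The $t$th observation is $(y_t,W_t)$ with $W_t=w_t+\beta x_t$, and
$\|x\|^2\le B$.

\textbf{Reduction to a Gaussian model.} Remove the conditioning on the variables $\zeta_t$
and $\xi_j$. There are at most $2N$ of them. For each $\beta$, this changes the law by at
most $4Ne^{-U^2/2}=1/25$ in total variation. Let $\mathbb Q_\beta$ be the resulting joint
law of the seed, the labels and the observations. The seed and the labels have the same law
for every $\beta$.

Given the seed and the labels, the vector $(w_t)$ is Gaussian, with some mean $\bar w$ and
covariance $\Gamma$. Put $\sigma_t:=H(y_t)s_t/(2U)$. In the flat family,
$\Gamma=\mathrm{diag}(\sigma_t^2)$. In the curved family,
\[
\Gamma_{tr}=\sigma_t^2\,\mathbf 1\{t=r\}
+\sigma^2\psi(y_t)\psi(y_r)\,\mathbf 1\{j(y_t)=j(y_r)\}.
\]
Under this conditioning, $x_t$ is a function of $W_1,\dots,W_{t-1}$. The map
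$W\mapsto W-\beta x(W)$ is therefore a bijection, and it preserves Lebesgue measure by
Fubini's theorem. So the conditional log-likelihood ratio of $\mathbb Q_0$ to
$\mathbb Q_\beta$ is
\[
-\beta\,x^\top\Gamma^{-1}(W-\bar w)+\tfrac{\beta^2}2\,x^\top\Gamma^{-1}x .
\]
Under $\mathbb Q_0$, the $t$th coordinate of $\Gamma^{-1}(W-\bar w)$ is centered and
uncorrelated with $(W_r)_{r\ne t}$. By joint normality, it is independent of $x_t$. The
first term thus has conditional mean zero. Let $\mathcal G$ be any event determined by the
labels with $\mathbb Q_0(\mathcal G^c)\le1/25$. Applying Pinsker's inequality conditionally,
and then Jensen's inequality, gives
\[
\mathrm{TV}(\mathbb P_0,\mathbb P_\beta)\le\frac3{25}
+\frac\beta2\sqrt{\E_0\big[\mathbf 1_{\mathcal G}\,x^\top\Gamma^{-1}x\big]},
\]
where $\E_0$ is expectation under $\mathbb Q_0$. It remains to choose $\mathcal G$ so that
this expectation is at most $IB$.

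\textbf{Flat family.} Let $s_0=cT^{-1/(1+a)}$ and $\mathcal G=\{\min_ts_t\ge s_0\}$. The
density of $s_t$ is at most $c_\pi s^a$, so $\mathbb Q_0(\mathcal G^c)\le1/25$ for a small
constant $c$. Since $s_t$ is independent of $x_t$,
\[
\E_0\big[\mathbf 1_{\mathcal G}\,x^\top\Gamma^{-1}x\big]
\lesssim BU^2\int_{s_0}^1s^{a-2}\,ds\lesssim B\,T^{\frac{[1-a]^+}{1+a}}\ln^2T .
\]

\textbf{Curved family.} Let $s_0=c/N$. Call a label \emph{good} if $s\ge s_0$ and every
factor in the product $\psi(y)$ is at least $s_0$. Let $\mathcal G$ be the event that all
$N$ labels are good. The label density is bounded, so $\mathbb Q_0(\mathcal G^c)\le1/25$
for a small constant $c$.

We first bound $\Gamma^{-1}$ by a diagonal matrix. Put $c_t:=\sigma\psi(y_t)/\sigma_t$ and
$\tilde x_t:=x_t/\sigma_t$. The matrix $\Gamma$ has one block for each cell. By the
Sherman--Morrison formula and Lagrange's identity, a block contributes to
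$x^\top\Gamma^{-1}x$ the amount
\[
\sum_t\tilde x_t^2-\frac{(\sum_tc_t\tilde x_t)^2}{1+\sum_tc_t^2}
=\frac{\sum_t\tilde x_t^2+\sum_{r<t}(c_r\tilde x_t-c_t\tilde x_r)^2}{1+\sum_tc_t^2}
\le2\sum_t\tilde x_t^2\,\frac{1+\sum_{r\ne t}c_r^2}{1+\sum_rc_r^2},
\]
where all indices run over the block. For any index $t$ and any cell $j$, define
\[
V_{t,j}:=1+\sum_{r\ne t}c_r^2\,\mathbf 1\{\text{label $r$ is good},\ j(y_r)=j\}.
\]
On $\mathcal G$, the preceding bound and $\sigma_t\ge s_t/(2U)$ give
\begin{equation}\label{eq:f1}
x^\top\Gamma^{-1}x\le2\sum_{t=1}^Nx_t^2\,d_t,\qquad
d_t:=\frac{\mathbf 1\{\text{label $t$ is good}\}}
{s_t^2/(4U^2)+\sigma^2\psi(y_t)^2/V_{t,j(y_t)}} .
\end{equation}

The $t$th label is independent of the collection $(x_t,(V_{t,j})_j)$, so we can integrate it
out. Its density is at most $c_\pi s^a$. Since $a<1$, scaling gives, for every $\omega>0$,
\[
\int_0^\infty\frac{s^a\,ds}{s^2/(4U^2)+\omega^2}\lesssim U^{1+a}\omega^{a-1}.
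\]
We apply this with $\omega=\sigma\psi(y)V_{t,j}^{-1/2}$. As $\psi\le1\le V_{t,j}$, we have
$\omega^{a-1}\le\sigma^{a-1}V_{t,j}^{1/2}/\psi(y)$. The integral of $1/\psi$ over the good
part of one cell is $O((\ln N/M)^{k-1})$. Also
$U^{1+a}\sigma^{a-1}\lesssim M^{2-2a}\ln N$. Altogether,
\begin{equation}\label{eq:f2}
\E_0[x_t^2d_t]\lesssim M^{2-2a}\ln^kN\cdot
\E_0\Big[x_t^2\,M^{1-k}\sum_jV_{t,j}^{1/2}\Big].
\end{equation}

Finally, we bound the average over the cells by a variable that does not depend on $t$.
Separating the terms with $c_r\le1$ from the others shows that
\[
\Big(1+\sum_rc_r^2\Big)^{1/2}\le1+\sum_r\min\{c_r^2,c_r\}\le1+\sum_rc_r^{1+a}
\]
for any set of indices. Hence, for every $t$,
\[
M^{1-k}\sum_jV_{t,j}^{1/2}\le\Xi:=1+M^{1-k}\sum_{r=1}^Nc_r^{1+a}\,
\mathbf 1\{\text{label $r$ is good}\}.
\]
Since $k\ge2$, we have $c_r\le2U\sigma/s_r\le1/(M^2s_r)$. By the choice of $M$,
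\[
\E_0\Xi\lesssim1+\frac N{M^{k+1+2a}}\int_{s_0}^1\frac{ds}s\lesssim\ln N .
\]
Sum \eqref{eq:f2} over $t$ and use $\|x\|^2\le B$, which holds on every path. With
\eqref{eq:f1}, we obtain
\[
\E_0\big[\mathbf 1_{\mathcal G}\,x^\top\Gamma^{-1}x\big]
\lesssim M^{2-2a}\ln^kN\cdot B\,\E_0\Xi
\lesssim B\,N^{\frac{2(1-a)}{k+1+2a}}\ln^{k+1}N ,
\]
which proves the lemma. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Choose $\theta^\circ$ and $r_0\in(0,1]$ with $\theta^\circ+r_0\B\subseteq\F$. Since
$d\ge2$, there is a unit vector $u$ orthogonal to $\theta^\circ$. Define
\[
\ell(\theta;z):=\tfrac12\|\theta-\theta^\circ\|^2+\ell_0(z),\qquad
\ell_0(z):=\sqrt{1+\|z+20k\e_k\|^2}.
\]
The function $\ell_0$ is convex and $1$-Lipschitz, and $1/2\le\partial_k\ell_0\le1$ on
$4k\B$. Fix one of the two families, let $I$ be as in Lemma \ref{lem:info}, and set
\[
\beta:=r_0(TI)^{-1/4}\le r_0,\qquad B:=T\beta^2/16 .
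\]
We compare $\A=0$ with $\A=\beta\e_ku^\top$. By Lemma \ref{lem:adm}, all these instances
satisfy Assumptions \ref{as:loss}--\ref{as:edge}, with $\gamma=1$ and with constants
independent of $n$ and $T$.

Write $x=\langle u,\theta\rangle$. If $\A=0$, then $\po=\theta^\circ$, and the regret of any
$\theta\in\Theta$ is at least $x^2/2$. If $\A=\beta\e_ku^\top$, the risk is $1$-strongly
convex on $\R^d$, and its unconstrained minimizer lies on the line $\theta^\circ+\R u$. The
derivative along this line is $x+\beta\,\E\,\partial_k\ell_0(X+\beta x\e_k)$. It is
nonpositive at $x=-\beta$ and nonnegative at $x=-\beta/2$. The minimizer is therefore
$\theta^\circ+x^\star u$ with $x^\star\in[-\beta,-\beta/2]$, and it is feasible. The regret
of any $\theta\in\Theta$ is at least $(x-x^\star)^2/2$.

Given an algorithm, let $x_t=\langle u,\theta_t\rangle$ and
$\mathcal E:=\{\sum_{t=1}^Tx_t^2\le B\}$. If $\A=0$, the cumulative regret on
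$\mathcal E^c$ is at least $B/2$. If $\A=\beta\e_ku^\top$, the cumulative regret on
$\mathcal E$ is at least
\[
\tfrac12\big(\beta\sqrt T/2-\sqrt B\big)^2=B/2
\]
by the triangle inequality. Now modify the algorithm so that it switches permanently to
$\theta^\circ$ just before the budget $B$ would be exceeded. In every instance, the
probability that it never switches equals the probability of $\mathcal E$ for the original
algorithm. Lemma \ref{lem:info} applies to the modified algorithm. Hence the probabilities
of $\mathcal E$ under the two values of $\A$, averaged over the prior, differ by at most
\[
\frac3{25}+\frac{\beta^2\sqrt{TI}}8\le\frac3{25}+\frac18<\frac12 .
\]
The two averaged regrets thus sum to at least $B/4$, and some instance has
\begin{equation}\label{eq:g1}
\Reg(T)\ge\frac B8=\frac{r_0^2}{128}\sqrt{\frac TI}.
\end{equation}

For the flat family, \eqref{eq:g1} is the first claim. For the second claim, let $a<1$. If
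$n+T\ge n^\star$, which is always the case when $k=1$, then
$\mathcal R(n,T)\le2T^{a/(1+a)}$, and the first claim suffices. Otherwise $k\ge2$, the first
term of $\mathcal R(n,T)$ is the larger one, and $\ln(n+T)\lesssim\ln T$. The second claim
then follows from \eqref{eq:g1} for the curved family. \qed

\end{document}
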